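\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cml}{c_{\mu,\lambda}}

\begin{document}
\sloppy
\title{On the optimal selection rate in evolutionary computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How many of its $\lambda$ samples should an evolution strategy average in dimension $d$? We answer this question, up to absolute constants in the convergence rate, for quasi-convex functions without plateaus whose sublevel sets have aspect ratio at most $\kappa$. No smoothness is assumed, and $\lambda,\kappa\ge2$ may be as large as $e^{cd}$. Averaging the $\mu\le\lambda/2$ best Gaussian samples converges linearly, at a rate per generation of order $\kappa^{-2}\min\{\mu L/d,\sqrt{L/d}\}$ with $L=\log(\lambda/\mu)$. In the worst case, no isotropic sampling distribution and no step-size rule does better. Moreover, no choice of averaging weights improves on plain truncation with $\mu=\lceil\min(\lambda/4,\sqrt d)\rceil$, even if the weights use the objective values. The parallel speed-up of averaging is therefore linear up to $\lambda\approx\sqrt d$, after which it grows only like $\sqrt{\log(\lambda/\sqrt d)}$.
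\end{abstract}

\section{Introduction}
The usual rules for the number $\mu$ of parents disagree as soon as the population is large. Common implementations keep between a quarter and a half of the $\lambda$ samples~\cite{hansen,cmsa}. On the sphere function, the limit $d\to\infty$ at fixed $\lambda$ gives a progress of order $\mu\log(\lambda/\mu)/d$ and leads to the ratio $0.270$~\cite{beyer}. Finite-dimensional approximations, also in~\cite{beyer}, indicate without error bounds that this speed-up does not last. The rule $\mu=\min(d,\lambda/4)$ comes from the experiments of~\cite{ratio} and the counting bounds of~\cite{fournier}, and \cite{jebalia} derives other values by simulation. Meunier et al.~\cite{meunier20} take the opposite limit, $\lambda\to\infty$ at fixed $d$. For one generation of uniform samples on the sphere function, they prove that averaging reduces the regret from $\lambda^{-2/d}$ to $\lambda^{-1}$, with a selection rate exponentially small in $d$. They leave open the cases of several generations and of general convex functions. Their analysis is extended in~\cite{meunier21} to locally quadratic functions, still for one generation and $\lambda\to\infty$.

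Beyond the sphere, the one-step gain of weighted recombination is analyzed on quadratic functions in~\cite{akimoto}. Explicit rates on smooth strongly convex functions are known for the $(1+1)$ strategy~\cite{morinaga} and for a rank-based gradient estimator~\cite{ye}. Recombination with step-size adaptation converges linearly on smooth scaling-invariant functions~\cite{toure} and near nondegenerate minima~\cite{gissler}, at a rate that is not explicit. As for lower bounds, isotropic sampling needs a number of evaluations linear in $d$~\cite{jag08}, and the slowdown caused by conditioning is known for the $(1+1)$ strategy with the one-fifth rule~\cite{jag06}.

This paper gives matching upper and lower bounds that hold jointly in $d$, $\lambda$, $\mu$ and the conditioning, for any number of generations. To our knowledge, these are the first such bounds for recombination. The upper bound covers nonsmooth quasi-convex functions. The lower bound covers all isotropic sampling distributions, step-size rules and recombination weights. Together they show that Gaussian sampling with
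\[
\mu=\big\lceil\min(\lambda/4,\sqrt d)\big\rceil
\]
is optimal in this family up to an absolute constant, unless the population or the conditioning is exponentially large in $d$.

\section{Theory}
We iterate the procedure of~\cite{meunier20}: sample $\lambda$ points around a center, then move the center to the average of the $\mu$ best. We also allow the move to be lengthened by a factor $\beta\ge1$, as with rescaled mutations~\cite{beyer,arnold}. Plain averaging is the case $\beta=1$.

\subsection{Outline}
Section~\ref{sec:not} defines the functions and the strategies, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:upper} derives the upper bound from the Gaussian isoperimetric inequality, with a step size proportional to the distance to the optimum. Section~\ref{sec:unknown} replaces this step size by a schedule fixed in advance. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:sphere} returns to the sphere function.

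\subsection{Notations}\label{sec:not}
We write $\B(x,\rho)$ for the closed Euclidean ball, $\gamma$ for the standard Gaussian measure on $\R^d$ and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $1\le\mu\le\lambda/2$ and $L=\log(\lambda/\mu)$, so that $1+L\le3L$. The progress coefficient $\cml$ is the expected average of the $\mu$ largest of $\lambda$ independent standard normal variables.

\paragraph{Objective functions.}
The objective $f:\R^d\to\R$ is continuous and has a minimizer $y$. It has no plateau: each set $\{f=h\}$ has Lebesgue measure zero. A set $K$ is \emph{star-shaped with respect to} a ball $B$ if $(1-t)K+tB\subset K$ for all $t\in[0,1]$. For convex $K$ this just means $B\subset K$.

A $1$-Lipschitz function $\rho:\R^d\to[0,\infty)$ is a \emph{margin} of $f$ if every sublevel set $K=\{f\le h\}$ is star-shaped with respect to $\B(y,\rho(x))$ for every $x\in K$. For $\kappa\ge1$, the class $\F_\kappa$ consists of the functions with margin $\rho(x)=\|x-y\|/\kappa$. Here are two families of examples.
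\begin{itemize}
\item A quasi-convex objective belongs to $\F_\kappa$ exactly when the outer and inner radii of each sublevel set, measured from $y$, have ratio at most $\kappa$. This holds if $A\|x-y\|^p\le f(x)-f(y)\le\kappa^pA\|x-y\|^p$ for some $A,p>0$. It includes norms ($p=1$) and smooth strongly convex functions with condition number $\kappa^2$ ($p=2$).
\item Let $f$ be $G$-Lipschitz with a unique minimizer, and convex or merely star-convex around $y$. Then $\rho=(f-f(y))/G$ is a margin, because $f((1-t)x+t(y+v))\le(1-t)f(x)+tf(y)+tG\|v\|$. There is no plateau, since $f$ increases strictly along rays from $y$.
\end{itemize}

\paragraph{Strategies.}
A strategy produces centers $m_0,m_1,\dots$, and we write $m,m^+$ for two consecutive ones. The \emph{Gaussian $\mu$-best strategy} with step size $\sigma$ draws $X_i=m+\sigma Z_i$ with $Z_1,\dots,Z_\lambda$ independent of law $\gamma$. It sorts them so that $f(X_{(1)})\le\dots\le f(X_{(\lambda)})$ and sets
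\[
m^+=m+\beta\sigma\bar Z,\qquad \bar Z=\frac1\mu\sum_{i=1}^\mu Z_{(i)}.
\]
For $\beta=1$ this is the $(\mu/\mu,\lambda)$ evolution strategy.

We compare it with a much larger family. In each generation, an \emph{isotropic strategy} chooses radii $r_1,\dots,r_\lambda>0$, possibly at random, with full knowledge of $f$ and of the past. It then draws fresh independent uniform unit vectors $U_i$, evaluates $X_i=m+r_iU_i$ and sets
\[
m^+=m+\sum_{i=1}^\lambda W_i(X_i-m),\qquad\sum_{i=1}^\lambda|W_i|\le\beta .
\]
The real weights $W_i$ are arbitrary measurable functions of $f$, the past, the radii, the values $f(X_1),\dots,f(X_\lambda)$ and independent randomness. This includes Gaussian, isotropic Cauchy and uniform-in-a-ball sampling, self-adaptive and cumulative step sizes, softmax weights and negative weights. The strategy \emph{has $\mu$ parents} if at most $\mu$ weights are nonzero and all satisfy $|W_i|\le\beta/\mu$.

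\subsection{The optimal progress rate}\label{sec:main}
Define $\mu^\star=\lceil\min(\lambda/4,\beta\sqrt d)\rceil$, $L^\star=\log\big(2+\lambda/(\beta\sqrt d)\big)$ and
\[
\varphi(\lambda,\mu)=\min\Big\{\frac{\mu L}{d},\ \beta\sqrt{\frac Ld},\ 1\Big\},\qquad
\varphi^\star(\lambda)=\min\Big\{\frac\lambda d,\ \beta\sqrt{\frac{L^\star}d},\ 1\Big\}.
\]
If $\lambda\le4\beta\sqrt d$, then $\mu^\star\asymp\lambda$ and $\log(\lambda/\mu^\star)\asymp L^\star\asymp1$. Otherwise $\mu^\star\asymp\beta\sqrt d$ and $\log(\lambda/\mu^\star)\asymp L^\star$, and the first term of both minima can be dropped at the cost of a constant. In both cases,
\begin{equation}\label{eq:star}
\varphi(\lambda,\mu^\star)\asymp\varphi^\star(\lambda).
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c,C>0$ such that the following holds for all $d\ge1$, $\beta\ge1$, $1\le\mu\le\lambda/2$ and $T\ge1$.

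\smallskip\noindent
(a) Let $\kappa\ge1$. Let the step size be a suitable multiple of $\|m_t-y\|$, depending only on $d,\lambda,\mu,\beta,\kappa$. Then for every $f\in\F_\kappa$ and every $m_0$, the Gaussian $\mu$-best strategy satisfies
\[
\E\|m_T-y\|^2\le\exp\big(-cT\varphi(\lambda,\mu)/\kappa^2\big)\,\|m_0-y\|^2 .
\]
(b) Let $\kappa\ge2$ and assume
\begin{equation}\label{eq:range}
\beta^2\log(d\lambda\kappa)\le c_0d .
\end{equation}
There are a convex quadratic $f\in\F_\kappa$ and a point $m_0$ such that every isotropic strategy satisfies
\[
\E\log\frac{\|m_T-y\|^2}{\|m_0-y\|^2}\ge-\log2-CT\varphi^\star(\lambda)/\kappa^2 ,
\]
as well as $\liminf_{t\to\infty}t^{-1}\log\|m_t-y\|^2\ge-C\varphi^\star(\lambda)/\kappa^2$ almost surely. If the strategy has $\mu$ parents, both bounds hold with $\varphi(\lambda,\mu)$ in place of $\varphi^\star(\lambda)$.
\end{theorem}

By Jensen's inequality the two parts match, whether the error is measured in mean square or in logarithm. Under the assumptions of (b), the best worst-case rate with $\mu$ parents is thus of order $\varphi(\lambda,\mu)/\kappa^2$. By~\eqref{eq:star}, the Gaussian $\mu^\star$-best strategy is optimal among all isotropic strategies up to a constant factor.

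\subsection{Convergence when the sampling is Gaussian}\label{sec:upper}
We start with the conditioning argument of~\cite{meunier20}. Let
\[
H=f(X_{(\mu+1)}),\qquad A=\{z:f(m+\sigma z)\le H\},\qquad\Theta=\gamma(A).
\]
Given $H$, the vectors $Z_{(1)},\dots,Z_{(\mu)}$ listed in random order are independent with law $\gamma(\cdot\mid A)$. Let $Z^*$ be one of them chosen uniformly, and put $\bar z=\E[Z^*\mid H]$. Finally let $\psi(\theta)=\Phi'(\Phi^{-1}(\theta))/\theta$, which is the norm of the Gaussian barycenter of a half-space of measure $\theta$. The first lemma collects the estimates that do not depend on the shape of $f$.

\begin{lemma}\label{lem:basic}
We have $\E\psi(\Theta)=\cml\ge c\sqrt L$, $\E\psi(\Theta)^2\le2L$ and $\E\|\bar z\|^2\le2L$. Moreover,
\[
d-2\sqrt{dL}\le\E\|Z^*\|^2\le\big(\sqrt d+\sqrt{2L}\big)^2 .
\]
\end{lemma}
\begin{proof}
Since $f(X_1)$ has no atom, $\Theta$ is distributed as the $(\mu+1)$-th smallest of $\lambda$ independent uniform variables, whatever $f$ is. Taking $f$ linear gives $\E\psi(\Theta)=\cml$. To bound this coefficient, form $\mu$ disjoint groups of $\lfloor\lambda/\mu\rfloor\ge2$ normal variables. The average of the $\mu$ largest variables is at least the average of the group maxima, and each maximum has expectation at least $c\sqrt L$.

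By Jensen's inequality, $e^{\|\bar z\|^2}\le\E[e^{\langle\bar z,Z^*\rangle}\mid H]\le e^{\|\bar z\|^2/2}/\Theta$, so $\|\bar z\|^2\le2\log(1/\Theta)$. The case of a half-space gives $\psi(\Theta)^2\le2\log(1/\Theta)$. Both second moment bounds follow from $\E\log(1/\Theta)=\sum_{j=\mu+1}^\lambda1/j\le L$.

The law of $Z^*$ has density at most $\lambda/\mu$ with respect to $\gamma$. Jensen's inequality therefore gives, for all $s<1/2$,
\[
s\,\E\big[\|Z^*\|^2-d\big]\le L-sd-\tfrac d2\log(1-2s).
\]
The right side is at most $L+s^2d$ for $s<0$, and at most $L+s^2d/(1-2s)$ for $s>0$. Optimizing over $s$ yields $-2\sqrt{dL}\le\E\|Z^*\|^2-d\le2\sqrt{dL}+2L$.\qed
\end{proof}

In~\cite{meunier20} the selected region is a ball, whose center of mass is the optimum. The next lemma takes the place of this symmetry. It uses the Gaussian isoperimetric inequality~\cite{borell,sudakov}: for every closed set $A$ and every $t\ge0$, $\gamma(A+\B(0,t))\ge\Phi(\Phi^{-1}(\gamma(A))+t)$.

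\begin{lemma}\label{lem:iso}
Let $A$ be closed and star-shaped with respect to $\B(v,s)$, with $\gamma(A)=\theta\in(0,1)$. For $Z$ of law $\gamma$,
\[
\E\big[\langle Z,v\rangle+d-\|Z\|^2\ \big|\ Z\in A\big]\ge s\,\psi(\theta).
\]
\end{lemma}
\begin{proof}
For $0\le t<1$, the hypothesis implies $A+\B(0,ts)\subset(A-tv)/(1-t)$. Hence
\[
\int_A\frac{(2\pi)^{-d/2}}{(1-t)^d}\exp\Big(-\frac{\|z-tv\|^2}{2(1-t)^2}\Big)dz
=\gamma\Big(\frac{A-tv}{1-t}\Big)\ge\Phi\big(\Phi^{-1}(\theta)+ts\big).
\]
Both sides equal $\theta$ at $t=0$. Comparing their derivatives there gives $\int_A(d-\langle z,z-v\rangle)\,d\gamma(z)\ge s\,\theta\,\psi(\theta)$.\qed
\end{proof}

We can now bound the progress of one generation. Put
\[
D=\frac{(\sqrt d+\sqrt{2L})^2}{\mu}+\frac{7\sqrt{dL}}\beta+6L,\qquad\alpha_0=\frac{\cml^2}{D}.
\]
Lemma~\ref{lem:basic} gives $cL\le\cml^2\le2L$. Therefore $\alpha_0\asymp\varphi(\lambda,\mu)$ and $\alpha_0\le1/3$.

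\begin{theorem}\label{thm:step}
If $\rho$ is a margin of $f$, then for all $m\in\R^d$ and $\sigma>0$,
\[
\E\|m^+-y\|^2\le\|m-y\|^2-2\beta\sigma\cml\,\rho(m)+\beta^2\sigma^2D .
\]
In particular, if $0<\alpha\le\alpha_0$, $\hat\rho>0$ and $\sigma=\alpha\hat\rho/(\beta\cml)$, then
\begin{equation}\label{eq:step}
\E\|m^+-y\|^2\le\|m-y\|^2-\alpha\big(2\hat\rho\,\rho(m)-\hat\rho^2\big).
\end{equation}
\end{theorem}
\begin{proof}
Since $Z^*\in A$, the set $A$ is star-shaped with respect to the ball of center $(y-m)/\sigma$ and radius $\rho(m+\sigma Z^*)/\sigma\ge\rho(m)/\sigma-\|Z^*\|$. By Lemma~\ref{lem:iso},
\[
\langle\bar z,y-m\rangle\ge\psi(\Theta)\big(\rho(m)-\sigma\|Z^*\|\big)-\sigma\,\E\big[d-\|Z^*\|^2\mid H\big].
\]
We take expectations, then use the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}:
\[
\E\langle\bar Z,y-m\rangle\ge\cml\,\rho(m)-\sigma\sqrt{2L}\big(\sqrt d+\sqrt{2L}\big)-2\sigma\sqrt{dL}.
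\]
Conditional independence gives
\[
\E\|\bar Z\|^2\le\E\|\bar z\|^2+\frac{\E\|Z^*\|^2}\mu\le2L+\frac{(\sqrt d+\sqrt{2L})^2}\mu .
\]
It remains to expand $\|m-y+\beta\sigma\bar Z\|^2$ and to use $4+2\sqrt2\le7$ and $\beta\ge1$.\qed
\end{proof}

Taking $\alpha=\alpha_0$ and $\hat\rho=\rho(m)=\|m-y\|/\kappa$ in~\eqref{eq:step}, we get $\E\|m^+-y\|^2\le(1-\alpha_0/\kappa^2)\|m-y\|^2$. Theorem~\ref{thm:main}(a) follows by induction.

\subsection{When the distance to the optimum is unknown}\label{sec:unknown}
Inequality~\eqref{eq:step} has the form of the basic inequality of the normalized subgradient method~\cite{nesterov}, so we can borrow the step sizes of that method. We begin with the geometric schedule analyzed by Goffin~\cite{goffin}.

\begin{theorem}\label{thm:schedule}
Let $f\in\F_\kappa$, $\|m_0-y\|\le R$ and $0<\alpha\le\alpha_0$. Put $\delta=\alpha/\kappa^2$ and $R_t=R(1-\delta/2)^{t/2}$, and use the step sizes $\sigma_t=\alpha R_t/(\beta\kappa\cml)$. With probability at least $1-Te^{-c/\alpha}$, we have $\|m_t-y\|\le2R_t$ for all $t\le T$.
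\end{theorem}
\begin{proof}
Let $Y_t=\|m_t-y\|^2/R_t^2$, and let $\tau$ be the first time at which $Y_t>4$. Write $\E_t$ for the expectation given the first $t$ generations. For $t<\tau$, inequality~\eqref{eq:step} with $\hat\rho=R_t/\kappa$ gives $\E_t\|m_{t+1}-y\|^2\le(1-\delta)\|m_t-y\|^2+\delta R_t^2$. Equivalently,
\[
\E_tY_{t+1}-2\le q(Y_t-2),\qquad q=\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2 .
\]
Let $\zeta_t=\one_{\{t<\tau\}}(Y_{t+1}-\E_tY_{t+1})$. Since $Y_0\le1$, the event $\tau=t$ implies $\sum_{j<t}q^{t-1-j}\zeta_j>2$.

The vector $\bar Z$ is one of $\binom\lambda\mu\le e^{3\mu L}$ averages, each with law $\mathcal N(0,I_d/\mu)$. So for any unit vector $v$,
\[
\E e^{\mu\langle\bar Z,v\rangle^2/4}\le\sqrt2\,e^{3\mu L},\qquad\E e^{\mu\|\bar Z\|^2/4}\le2^{d/2}e^{3\mu L}.
\]
By Jensen's inequality, $\langle\bar Z,v\rangle$ and $\|\bar Z\|^2$ have subexponential norms at most $C\sqrt L$ and $CD$. Expanding $\|m_{t+1}-y\|^2$, we see that the conditional subexponential norm of $\zeta_t$ is at most
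\[
C\frac{\alpha\sqrt L}{\kappa\cml}+C\frac{\alpha^2D}{\kappa^2\cml^2}\le C\frac\alpha\kappa .
\]
Hence $\E_te^{s\zeta_t}\le e^{Cs^2\alpha^2/\kappa^2}$ for $0\le s\le c/\alpha$~\cite[Prop.~2.7.1]{vershynin}. As $\sum_jq^{2j}\le2\kappa^2/\alpha$, Markov's inequality gives $\P(\tau=t)\le e^{-2s+Cs^2\alpha}$. We take $s$ to be a small multiple of $1/\alpha$ and sum over $t\le T$.\qed
\end{proof}

Accuracy $\varepsilon$ is reached after $4\kappa^2\alpha^{-1}\log(2R/\varepsilon)$ generations, so overestimating the initial distance costs only a logarithm. For $\beta=1$ we have $\alpha_0\le C\sqrt{L/d}$, and the full rate is kept over horizons of length $\exp(c\sqrt{d/L})$. In general, $\alpha=\min(\alpha_0,c/\log(T/p))$ gives failure probability at most $p$.

A constant step size handles convex functions of any aspect ratio.

\begin{corollary}\label{cor:convex}
Let $f$ be convex and $G$-Lipschitz with a unique minimizer $y$, and let $\|m_0-y\|\le R$. With $\sigma=R\sqrt{\alpha_0/T}/(\beta\cml)$,
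\[
\E f\Big(\frac1T\sum_{t<T}m_t\Big)-f(y)\le\frac{GR}{\sqrt{\alpha_0T}}.
\]
If $\lambda\le4\sqrt d$ and $\mu=\lceil\lambda/4\rceil$, this is at most $CGR\sqrt{d/N}$, where $N=\lambda T$ is the number of evaluations.
\end{corollary}
\begin{proof}
Sum~\eqref{eq:step} with $\rho=(f-f(y))/G$, $\alpha=\alpha_0$ and $\hat\rho=R/\sqrt{\alpha_0T}$. This gives $T^{-1}\sum_{t<T}\E\rho(m_t)\le\hat\rho$, and we conclude by convexity. In the last case $\alpha_0\asymp\lambda/d$.\qed
\end{proof}

Plain averaging thus reaches from ranks alone the order $\sqrt{d/N}$ that gradient estimators reach from values~\cite{shamir}. For comparison, \cite{zhang} proves that on the unit ball, accuracy $\varepsilon\ge d^{-1/2}$ requires $d/\varepsilon^2$ exact values, up to a logarithm.

\subsection{When the sampling and the weights are arbitrary}\label{sec:lower}
We turn to Theorem~\ref{thm:main}(b). Since $c_0$ is small, \eqref{eq:range} forces $d/\beta^2$ to be large. Let $P$ be the projection on the first $\lfloor d/2\rfloor$ coordinates, $P'=I_d-P$ and $\eta=\kappa^{-2}\le1/4$. We use the function studied in~\cite{jag06},
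\[
f(x)=\eta\|Px\|^2+\|P'x\|^2 ,
\]
which belongs to $\F_\kappa$ with $y=0$. Write $a=\|Pm\|$ and $b=\|P'm\|$, and assume $a,b>0$. We will see that selection acts on $a$ with a strength $\eta$ times its strength on $b$, and that a long step inflates $b$. We therefore follow the potential $\log a^2+\eta\log b^2$.

For a uniform unit vector $U$, define
\[
u=\frac{\langle U,Pm\rangle}a,\quad v=\frac{\langle U,P'm\rangle}b,\quad s=\|P'U\|^2,\quad w=1-s-u^2,\quad z=s-v^2 .
\]
The following lemma limits what the value of a sample reveals about its direction. The important point is that the bounds in (i) stop growing once the radius exceeds $b$.

\begin{lemma}\label{lem:dir}
Let $r>0$ and $F=f(m+rU)$. There is a function $g\ge0$ of $F$ such that:

\smallskip\noindent
(i) $\frac ra\big|\E[u\mid F]\big|\le\eta\min(1,\frac rb)\,g$ \ and \ $\frac rb\big|\E[v\mid F]\big|\le\min(1,\frac rb)\,g$;

\smallskip\noindent
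(ii) $(\E g^p)^{1/p}\le C\sqrt{p/d}$ for $1\le p\le cd$;

\smallskip\noindent
(iii) $\E\big[e^{t(u-\E[u\mid F])}\mid F\big]\le e^{2t^2/d}$ for all $t\in\R$, and likewise for $v$.
\end{lemma}
\begin{proof}
Let $k=(\lfloor d/2\rfloor-1)/2$ and $k'=(\lceil d/2\rceil-1)/2$. The vector $(u^2,v^2,w,z)$ has the Dirichlet law with parameters $(\frac12,\frac12,k,k')$. So $(u,v,s)$ has a density $\pi\propto w^{k-1}z^{k'-1}$ on the convex set $\{w>0,z>0\}$. Moreover,
\[
F=f(m)+\eta r^2+r\big(2\eta au+2bv+(1-\eta)rs\big)
\]
is affine in $(u,v,s)$. Conditioning on $F$ therefore restricts $\pi$ to a plane with normal vector $\nu=(2\eta a,2b,(1-\eta)r)$.

(i) The functions $w\pi$ and $z\pi$, extended by zero, are $C^1$ with compact support. Their derivatives along the plane integrate to zero over it. Hence the conditional expectations of
\[
\frac{\nabla(w\pi)}{k\pi}=(-2u,\,-2\omega v,\,\omega-1)\quad\text{and}\quad
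\frac{\nabla(z\pi)}{k'\pi}=(-2\omega'u,\,-2v,\,1-\omega')
\]
are parallel to $\nu$, where $\omega=\frac{(k'-1)w}{kz}$ and $\omega'=\frac{(k-1)z}{k'w}$. This gives
\[
\frac r{\eta a}\E[u\mid F]=\frac rb\E[\omega v\mid F]=\frac{\E[1-\omega\mid F]}{1-\eta},\qquad
\frac rb\E[v\mid F]=\frac{\E[\omega'-1\mid F]}{1-\eta}.
\]
So (i) holds with $g=\E\big[(1+\omega)|v|+2|1-\omega|+2|1-\omega'|\ \big|\ F\big]$.

(ii) The ratio $w/z$ is distributed as $\chi^2_{2k}/\chi^2_{2k'}$, with independent numerator and denominator. For $1\le p\le cn$ we have the standard bounds $\|\chi_n^2/n-1\|_{L^p}\le C\sqrt{p/n}$ and $\|n/\chi_n^2\|_{L^p}\le C$. By H\"older's inequality, $\omega-1$ and $\omega'-1$ have $L^p$ norm at most $C\sqrt{p/d}$ for $p\le cd$. The same bound holds for $v$, a coordinate of $U$. H\"older's and Jensen's inequalities now give (ii).

(iii) Since $u^2=1-s-w$,
\[
\pi\,e^{(k-1)u^2}\propto\exp\big((k-1)(\log w-w+1-s)\big)\,z^{k'-1}.
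\]
This function is log-concave, because $w$ and $z$ are concave in $(u,v,s)$ and $x\mapsto\log x-x$ is concave and increasing on $(0,1]$. Given $F$, the density of $(u,v)$ thus has the form $e^{-(k-1)u^2}h(u,v)$ with $h$ log-concave, and
\[
e^{-t^2/(4k-4)}\,\E[e^{tu}\mid F]=\int e^{-(k-1)(u-t/(2k-2))^2}h(u,v)\,du\,dv .
\]
Marginals of log-concave functions are log-concave~\cite{prekopa}. So the logarithm of this expression is concave in $t$ and lies below its tangent at $0$, which is $t\,\E[u\mid F]$. We conclude with $4k-4\ge d/2$. For $v$ the proof is the same, using $v^2=s-z$.\qed
\end{proof}

Consider now one generation of an isotropic strategy, conditionally on the past and on the radii. An index $i$ refers to the quantities above for the sample $X_i$. Let $a_+=\|Pm^+\|$, $b_+=\|P'm^+\|$ and
\begin{gather*}
\ell_a=\min\big(1,\log(a_+^2/a^2)\big),\qquad\ell_b=\min\big(1,\log(b_+^2/b^2)\big),\\
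\tau_i=|W_i|\min(1,r_i/b),\qquad J=\max\Big(0,\ \sum_{i=1}^\lambda\Big(6\tau_ig_i-\frac{\tau_i^2}{10}\Big)\Big).
\end{gather*}
The quantity $J$ weighs the gain due to selection against the noise of the step.

\begin{lemma}\label{lem:gen}
Under~\eqref{eq:range}, $\E\ell_a^2+\E\ell_b^2\le C\log^2\lambda$ and
\[
\E[\ell_a+\eta\ell_b]\ge-\eta\,(\E J+C/d).
\]
\end{lemma}
\begin{proof}
Let $\G$ be generated by the values $f(X_i)$ and the auxiliary randomness. Given $\G$, the weights are fixed and the $U_i$ are independent, each conditioned on its own value. Put $t_i=W_ir_i$, $Q=\sum_it_i^2$, $q=Q/a^2$ and $S=\sum_i\tau_ig_i$. Splitting $Pm^+$ into its components along $Pm$ and orthogonal to it gives
\[
\frac{a_+^2}{a^2}=(1+x+\xi)^2+\frac{\|Y\|^2}{a^2},
\]
where
\[
x=\frac1a\sum_it_i\,\E[u_i\mid\G],\quad\xi=\frac1a\sum_it_i\big(u_i-\E[u_i\mid\G]\big),\quad Y=\sum_it_i\sqrt{w_i}\,V_i .
\]
Here the $V_i$ are independent uniform unit vectors in dimension $2k$, independent of $\G$ and of all the $(u_i,v_i,s_i)$. By Lemma~\ref{lem:dir}(i), $|x|\le\eta S$.

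\emph{Second moment.} Let $j$ maximize $|t_j|$. If $|t_j|\le a/(2\lambda)$, then $a_+\ge a/2$. Otherwise, fix everything except $V_j$. The event $a_+\le\varepsilon a$ forces $V_j$ into a ball of radius $2\lambda\varepsilon/\sqrt{w_j}$, which has probability at most $C$ times this radius. Thus, for $\varepsilon<1/2$,
\[
\P(a_+\le\varepsilon a)\le C\lambda\varepsilon\sum_i\E w_i^{-1/2}\le C\lambda^2\varepsilon .
\]
It follows that $\E\ell_a^2\le C\log^2\lambda$. In particular $a_+>0$ almost surely.

\emph{Two likely events.} Define
\[
\mathcal E_0=\Big\{\beta\max_ig_i\le\frac1{100}\Big\},\qquad
\mathcal E_1=\Big\{|\xi|\le\frac{\sqrt q}{10},\ \|Y\|^2\ge\frac Q4\Big\}.
\]
The event $\mathcal E_0$ belongs to $\G$ and implies $S\le1/100$. Markov's inequality and Lemma~\ref{lem:dir}(ii), with $p$ a small multiple of $d/\beta^2$, give $\P(\mathcal E_0^c)\le\lambda e^{-cd/\beta^2}$.

By Lemma~\ref{lem:dir}(iii), $\E[\xi^2\mid\G]\le4q/d$ and $\P(|\xi|>\sqrt q/10)\le2e^{-cd}$. Each $w_i$ has the Beta law with parameters $(k,k'+1)$, so $\P(\min_iw_i<2/5)\le C\lambda e^{-cd}$. Given the $t_i$ and $w_i$, put $Q'=\sum_it_i^2w_i$. Then $\|Y\|$ is a $\sqrt{Q'}$-Lipschitz function of $(V_1,\dots,V_\lambda)$ with second moment $Q'$. On any product of unit spheres of $\R^n$ with the Euclidean product metric, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$~\cite[Ch.~5]{ledoux}. Hence $\P(\|Y\|^2<5Q'/8)\le Ce^{-cd}$. Altogether,
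\begin{equation}\label{eq:bad}
\P\big((\mathcal E_0\cap\mathcal E_1)^c\big)\le C\lambda e^{-cd/\beta^2}.
\end{equation}

\emph{The logarithm on $\mathcal E_0\cap\mathcal E_1$.} Let $N=(1+x)^2+q/4$ and $\zeta=2(1+x)\xi/N$. Since $|1+x|\sqrt q\le N$, we have $\E[\zeta\mid\G]=0$ and $\E\zeta^2\le16/d$. On $\mathcal E_0\cap\mathcal E_1$ we have $a_+^2/a^2\ge N(1+\zeta)$, with $|\zeta|\le1/5$ and $\zeta^2\le q/(25N)$. Using $\log(1+\zeta)\ge\zeta-\zeta^2$ and $|x|\le1/100$, we obtain
\[
\log\frac{a_+^2}{a^2}\ge\log N-\frac q{25N}+\zeta
\ge\log\Big((1+x)^2+\frac q8\Big)+\zeta
\ge-3|x|+\frac{\min(q,1)}{10}+\zeta .
\]
The last expression is less than $1$, so it is also a lower bound on $\ell_a$.

We now take expectations. We have $\E[\zeta\one_{\mathcal E_0}]=0$. By the Cauchy--Schwarz inequality, \eqref{eq:bad} and the second moment bounds, the exceptional event contributes at most $C\lambda e^{-cd/\beta^2}$. If $c_0$ is small enough, this is at most $C\eta/d$ by~\eqref{eq:range}. Dropping the term in $q$, we get
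\[
\E\ell_a\ge-3\eta\,\E[S\one_{\mathcal E_0}]-C\eta/d .
\]

\emph{The second block.} The same three steps apply to $b_+$, with $(v_i,z_i)$ in place of $(u_i,w_i)$. Now $|x|\le S$ and $q=Q/b^2\ge\sum_i\tau_i^2$, and we keep the term in $q$. Adding $\eta$ times the resulting inequality to the previous one gives
\[
\E[\ell_a+\eta\ell_b]\ge-\eta\,\E\Big[\Big(6S-\frac1{10}\min\Big(\sum_i\tau_i^2,1\Big)\Big)\one_{\mathcal E_0}\Big]-\frac{C\eta}d .
\]
On $\mathcal E_0$ we have $6S<1/10$, so the integrand is nonpositive when $\sum_i\tau_i^2\ge1$. In all cases it is at most $J$.\qed
\end{proof}

It remains to see how large the weights can make $J$.

\begin{lemma}\label{lem:J}
Under~\eqref{eq:range}, $\E J\le C\varphi^\star(\lambda)$. If the strategy has $\mu$ parents, $\E J\le C\varphi(\lambda,\mu)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:range}, the term $1$ in the definitions of $\varphi$ and $\varphi^\star$ is inactive. Sort the $g_i$ as $g_{[1]}\ge\dots\ge g_{[\lambda]}$. For $1\le n\le\lambda$, Jensen's inequality and Lemma~\ref{lem:dir}(ii) with $p=2\log(e\lambda/n)$ give
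\begin{equation}\label{eq:order}
\E\Big[\frac1n\sum_{j\le n}g_{[j]}^2\Big]\le\Big(\frac1n\sum_{i=1}^\lambda\E g_i^p\Big)^{2/p}\le\frac{C\log(e\lambda/n)}d .
\end{equation}
The $i$-th term of $J$ is at most $90g_i^2$, and also at most $6|W_i|g_i$. With $\mu$ parents, this gives
\[
J\le\min\Big(90\sum_{j\le\mu}g_{[j]}^2,\ \frac{6\beta}\mu\sum_{j\le\mu}g_{[j]}\Big),
\]
and the claim follows from~\eqref{eq:order} with $n=\mu$.

For general weights, $\E J\le90\sum_i\E g_i^2\le C\lambda/d$, which suffices if $\lambda\le4\beta\sqrt d$. Otherwise take $n=\lceil\beta\sqrt{d/L^\star}\rceil$. Since $1\le L^\star\le d$, we have $n\le2\beta\sqrt{d/L^\star}\le\lambda$ and $\log(e\lambda/n)\le3L^\star$. We use the first bound for the $n$ largest $g_i$ and the second for the others:
\[
\E J\le90\,\E\sum_{j\le n}g_{[j]}^2+6\beta\,\E g_{[n]}\le C\frac{nL^\star}d+C\beta\sqrt{\frac{L^\star}d}\le C\beta\sqrt{\frac{L^\star}d}.
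\]
This proves the first claim.\qed
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}(b). Choose $m_0$ with $a^2=b^2=1/2$, and let $\Delta_t$ be the value of $\ell_a+\eta\ell_b$ in generation $t$. Since $\log a^2+\eta\log b^2\le(1+\eta)\log\|m\|^2$,
\[
\log\|m_T\|^2\ge-\log2+\frac1{1+\eta}\sum_{t<T}\Delta_t .
\]
Both $\varphi$ and $\varphi^\star$ are at least $c/d$. By Lemmas~\ref{lem:gen} and~\ref{lem:J}, the conditional mean of $\Delta_t$ given the past is therefore at least $-C\eta\varphi^\star(\lambda)$, and at least $-C\eta\varphi(\lambda,\mu)$ with $\mu$ parents. Taking expectations gives the first bound. The $\Delta_t$ have bounded second moments, so the almost sure bound follows from the strong law of large numbers for martingales.

\subsection{When the objective is the sphere function}\label{sec:sphere}
Theorem~\ref{thm:main}(b) cannot extend to $\kappa=1$. On the sphere function, sample uniformly in a ball of radius $d\|m-y\|$ and take $\mu=\lfloor\lambda/8\rfloor$. For $d\ge2$, the non-centered bound of~\cite{meunier20} shows that one generation multiplies the expected regret by $O(d^2/\lambda)$. By Theorem~\ref{thm:main}, this dimension-free progress with a polynomial population is already lost at condition number $4$. For Gaussian sampling, on the other hand, the limits found above appear on the sphere function itself.

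\begin{theorem}\label{thm:sphere}
Let $f(x)=\|x-y\|^2$, $m\ne y$ and $n=d-1>4L$. For every $\sigma>0$, the Gaussian $\mu$-best strategy satisfies
\[
\frac{\E\|m^+-y\|^2}{\|m-y\|^2}\ge1-\min\Big\{\frac{\mu\cml^2}{n-2\sqrt{nL}},\ 4\beta\sqrt{\frac Ln}\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume $y=0$ and $m=(1,0,\dots,0)$. Write $Z=(Z^1,Z^\perp)$ and $M=\E\|Z^{*\perp}\|^2$. As in Lemma~\ref{lem:basic}, $M\ge n-2\sqrt{nL}$. The directions of the $Z_i^\perp$ do not affect the selection, so $\E\|\bar Z^\perp\|^2=M/\mu$ and
\[
\E\|m^+\|^2\ge1+2\beta\sigma\,\E\bar Z^1+\beta^2\sigma^2M/\mu .
\]
Since $\E\bar Z^1\ge-\cml$, minimizing over $\sigma$ gives the first bound.

Let $p$ be the density of $X=m+\sigma Z$. For $j\ge2$, the function
\[
(x_j\partial_1-x_1\partial_j)(x_jp)=(x_j^2/\sigma^2-x_1)\,p
\]
is a derivative along a rotation, so it integrates to zero on every sphere centered at $0$. Averaging over $j$ gives $\E[1+\sigma Z^1\mid f(X)]=\E[\|Z^\perp\|^2\mid f(X)]/n$. Hence $\sigma\,\E\bar Z^1=M/n-1\ge-2\sqrt{L/n}$, which gives the second bound.\qed
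\end{proof}

If $\lambda=o(\sqrt d)$, then $\alpha_0\sim\mu\cml^2/d$, so Theorem~\ref{thm:step} is asymptotically exact on the sphere function. The quantity $\mu\cml^2$ is the one whose maximization gives the ratio $0.270$~\cite{beyer}.

\section{Comparison of formulas for $\mu$}
Theorem~\ref{thm:main} allows us to compare selection rules by calculation, and we report no experiments. Let $\beta=1$. In the range~\eqref{eq:range}, the \emph{loss} $\varphi^\star(\lambda)/\varphi(\lambda,\mu)$ is, up to constants, the factor by which a rule multiplies the worst-case number of generations.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l}
\hline
Rule & Order of the loss\\
\hline
$\mu=1$ & $\sqrt d/\log d$ \ at $\lambda=\lceil\sqrt d\rceil$\\
$\mu=\lceil\lambda/1.1^d\rceil$ \cite{meunier20} & same as $\mu=1$ for $\lambda\le1.1^d$\\
fixed ratio $\mu/\lambda$ \cite{beyer,cmsa,hansen} & $\sqrt{\log(2+\lambda/\sqrt d)}$\\
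$\mu=\lceil\min(\lambda/4,d)\rceil$ \cite{ratio} & $\sqrt{\log d}$ \ at $\lambda=4d$\\
$\mu=\lceil\min(\lambda/4,\sqrt d)\rceil$ & $1$ for every $\lambda$\\
\hline
\end{tabular}
\end{center}

For one given large $\lambda$, many values of $\mu$ have bounded loss. Only one order of magnitude for the cap works for all $\lambda$.

\begin{corollary}
Let $\beta=1$, fix $\kappa\ge2$ and let $M_d\ge1$. As $d\to\infty$, the rule $\mu=\lceil\min(\lambda/4,M_d)\rceil$ has bounded loss throughout the range~\eqref{eq:range} if and only if $M_d/\sqrt d$ stays bounded away from $0$ and $\infty$.
\end{corollary}
\begin{proof}
Sufficiency is the computation that gave~\eqref{eq:star}. If $M_d/\sqrt d\to0$ along a subsequence, take $\lambda=\lceil\sqrt d\rceil$. Then $\mu/\lambda\to0$, and the loss is at least $c\lambda/(\mu L)\to\infty$. If $M_d/\sqrt d\to\infty$ along a subsequence, take $\lambda=4\lfloor\min(M_d,d)\rfloor$. Then $\mu=\lambda/4$, and the loss is at least $c\sqrt{L^\star}\to\infty$.\qed
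\end{proof}

The cap $d$ also has a place in this picture. For $\beta=\sqrt d$ we have $\mu^\star=\lceil\min(\lambda/4,d)\rceil$, and Theorem~\ref{thm:main}(a) gives a linear speed-up up to $\lambda\approx d$. The ranks of $d$ samples thus contain enough information for this speed-up. By part (b), an isotropic strategy can obtain it only by stepping far beyond the average.

\section{Conclusion}
For $\kappa\ge2$, and $\lambda,\kappa$ up to $e^{cd}$, the best worst-case rate that averaging of isotropic samples can achieve on $\F_\kappa$ is of order
\[
\frac1{\kappa^2}\min\Big\{\frac\lambda d,\ \sqrt{\frac{\log(2+\lambda/\sqrt d)}d}\Big\}
\]
per generation. Gaussian sampling with equal weights on the $\lceil\min(\lambda/4,\sqrt d)\rceil$ best points attains it. Other radial distributions, step-size rules and weights gain at most a constant factor. Since the lower bound holds on a quadratic, nonsmooth and nonconvex members of $\F_\kappa$ are no harder for averaging than the worst quadratic one.

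\medskip\noindent
{\bf Further work.} We have not determined the best constant in front of $\sqrt d$, and the lower bound applies only in large dimension. The schedule of Theorem~\ref{thm:schedule} needs bounds on $\kappa$ and on the initial distance. It would be useful to know whether a standard adaptive rule reaches the same rate without them. The lower bound relies on independent isotropic directions, so it does not cover mirrored sampling, momentum or covariance adaptation. Finally, functions with several basins have no margin, and the best selection rate for them may be different.

\begin{thebibliography}{99}
\bibitem{akimoto} Akimoto, Y., Auger, A., Hansen, N.: Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. Theor. Comput. Sci. 832 (2020)
\bibitem{arnold} Arnold, D.V.: Weighted multirecombination evolution strategies. Theor. Comput. Sci. 361 (2006)
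\bibitem{beyer} Beyer, H.-G.: The Theory of Evolution Strategies. Springer (2001)
\bibitem{cmsa} Beyer, H.-G., Sendhoff, B.: Covariance matrix adaptation revisited: the CMSA evolution strategy. In: PPSN X (2008)
\bibitem{borell} Borell, C.: The Brunn--Minkowski inequality in Gauss space. Invent. Math. 30 (1975)
\bibitem{fournier} Fournier, H., Teytaud, O.: Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. Algorithmica 59 (2011)
\bibitem{gissler} Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263 (2026)
\bibitem{goffin} Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. 13 (1977)
\bibitem{hansen} Hansen, N., Ostermeier, A.: Completely derandomized self-adaptation in evolution strategies. Evol. Comput. 9 (2001)
\bibitem{jag06} J\"agersk\"upper, J.: How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. Theor. Comput. Sci. 361 (2006)
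\bibitem{jag08} J\"agersk\"upper, J.: Lower bounds for randomized direct search with isotropic sampling. Oper. Res. Lett. 36 (2008)
\bibitem{jebalia} Jebalia, M., Auger, A.: Log-linear convergence of the scale-invariant $(\mu/\mu_w,\lambda)$-ES and optimal $\mu$ for intermediate recombination for large population sizes. In: PPSN XI (2010)
\bibitem{ledoux} Ledoux, M.: The Concentration of Measure Phenomenon. AMS (2001)
\bibitem{meunier20} Meunier, L., Chevaleyre, Y., Rapin, J., Royer, C.W., Teytaud, O.: On averaging the best samples in evolutionary computation. In: PPSN XVI (2020). arXiv:2004.11685
\bibitem{meunier21} Meunier, L., Legheraba, I., Chevaleyre, Y., Teytaud, O.: Asymptotic convergence rates for averaging strategies. In: FOGA XVI (2021). arXiv:2108.04707
\bibitem{morinaga} Morinaga, D., Fukuchi, K., Sakuma, J., Akimoto, Y.: Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467 (2022)
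\bibitem{nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
\bibitem{prekopa} Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34 (1973)
\bibitem{shamir} Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18 (2017)
\bibitem{sudakov} Sudakov, V.N., Tsirelson, B.S.: Extremal properties of half-spaces for spherically invariant measures. J. Soviet Math. 9 (1978)
\bibitem{ratio} Teytaud, F.: A new selection ratio for large population sizes. In: EvoApplications (2010)
\bibitem{toure} Tour\'e, C., Auger, A., Hansen, N.: Global linear convergence of evolution strategies with recombination on scaling-invariant functions. J. Global Optim. 86 (2023)
\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\bibitem{ye} Ye, H.: Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200 (2025)
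\bibitem{zhang} Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026)
\end{thebibliography}
\end{document}
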